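# A short convergence proof for an iterative approach to multiobjective linear fractional programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short convergence proof for a parametric method of multiobjective fractional programming. Each iteration maximizes a positively weighted sum of Dinkelbach functions over the points that are at least as good as the current one. For continuous data with positive denominators on a compact set, one chain of inequalities shows that the objective vectors converge to a nondominated solution and that every accumulation point is efficient. For linear fractional objectives on a polytope, a second short argument shows that the method stops at an exactly efficient solution after finitely many linear programs.

*Keywords:* Multiple objective programming; Fractional programming; Efficiency; Dinkelbach's method; Finite termination.

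## 1. Introduction

In a multiobjective fractional programming (MOFP) problem, several ratios are to be maximized at once. Ratios of affine functions on a polyhedron give the multiobjective linear fractional programming (MOLFP) problem. A weighted sum of such ratios is in general not concave, so it is useful to know that an efficient solution can be reached by linear programming alone.

Dinkelbach [1] maximized a single ratio through a sequence of parametric problems, and Schaible [2] studied the rate of this process. Benson [3] tested a point for efficiency by maximizing the total improvement over the points that are at least as good. Hosseinzadeh Lotfi et al. [4] gave a linear programming efficiency test for MOLFP problems, from which Stanojević and Stanojević [5] derived procedures leading from any feasible point to a weakly efficient or an efficient one. Valipour, Yaghoobi and Mashinchi [6] extended Dinkelbach's method to MOLFP problems by combining a parametric linear objective with additional constraints. Their main result is that, on a compact feasible region with positive denominators, the iteration converges to an efficient solution. They also assert convergence for ratios of concave and convex functions.

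The present paper proves this convergence directly. The analysis in [6] is prepared by a lemma on the external stability of the nondominated set, which rests on [7, Theorem 2.21]. Theorem 4.1 below needs no lemma, no convexity and no prior knowledge that efficient solutions exist. It applies to all continuous data with positive denominators on a compact set. Its proof uses one observation: a point that is at least as good as the limit is feasible in every subproblem. Theorem 4.2 shows independently that, for MOLFP problems on a polytope, the iteration is finite. In that case the iterates themselves therefore converge, and not only their objective vectors.

The ingredients have precedents. The proof of Theorem 4.1 is a vector form of the classical monotonicity argument for one ratio [1,2]. Comparison with a point lying in all the improvement sets is familiar from proximal methods in vector optimization; see Bonnel et al. [8]. Theorem 4.2 is modelled on the principle that a small perturbation of a linear objective creates no new optimal vertices; see Mangasarian and Meyer [9]. The additional step is to work on the polytope of points lying *below* the limit in every objective. I do not know an earlier proof of finite termination of this iteration for several ratios.

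One limitation should be stated. Only the abstract, the introduction and the beginning of Section 2 of [6] were available to me, and only the abstract of [5]. The iteration in Section 3 is reconstructed from the description in [6], with the weights, the starting point and the choice among optimal solutions left arbitrary. The comparison with [6] thus concerns the tools required, and is not a line-by-line comparison of proofs.

Section 2 fixes the notation and Section 3 states the iteration. Section 4 contains the proofs, Section 5 gives two examples, and Section 6 concludes.

## 2. Preliminaries

Consider the MOFP problem

$$
\max\ Z(x)=(z_1(x),\ldots,z_p(x))^t\quad\text{s.t. } x\in X,\qquad z_i(x)=\frac{N_i(x)}{D_i(x)}. \tag{1}
$$

Throughout, $X\subset\mathbb R^n$ is nonempty and compact, the functions $N_i,D_i$ are continuous on $X$, and $D_i>0$ on $X$. Problem (1) is an *MOLFP problem* if, in addition, $X$ is a polyhedron and all $N_i,D_i$ are affine. Inequalities between vectors are componentwise, and sums run over $i=1,\ldots,p$.

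**Definition 2.1** (See for instance [7]). A point $\bar x\in X$ is *efficient*, and $Z(\bar x)$ is *nondominated*, if every $y\in X$ with $Z(y)\ge Z(\bar x)$ satisfies $Z(y)=Z(\bar x)$.

**Definition 2.2** (See for instance [6]). Let $\varepsilon=(\epsilon_1,\ldots,\epsilon_p)^t$ have positive components. A point $\bar x\in X$ is *$\varepsilon$-efficient* if every $y\in X$ with $Z(y)\ge Z(\bar x)+\varepsilon$ satisfies $Z(y)=Z(\bar x)+\varepsilon$.

Beyond elementary analysis, only one fact is used, and only in Theorem 4.2: a nonempty bounded polyhedron is the convex hull of its finitely many vertices [10].

## 3. The iterative approach

Fix weights $w_1,\ldots,w_p>0$. Given $x^k\in X$, put

$$
f_k(x)=\sum_i w_i\big(N_i(x)-z_i(x^k)D_i(x)\big)=\sum_i w_iD_i(x)\big(z_i(x)-z_i(x^k)\big), \tag{2}
$$

$$
X_k=\{x\in X: N_i(x)-z_i(x^k)D_i(x)\ge0\ \text{ for all } i\}=\{x\in X: Z(x)\ge Z(x^k)\}.
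$$

The $k$th subproblem is

$$
F_k=\max\{f_k(x):x\in X_k\}. \tag{3}
$$

The set $X_k$ is compact and contains $x^k$, so the maximum is attained and $F_k\ge f_k(x^k)=0$.

**Algorithm 3.1.**

- *Step 1.* Choose any $x^0\in X$ and set $k=0$.
- *Step 2.* Solve Problem (3). If $F_k=0$, stop and return $x^k$.
- *Step 3.* Let $x^{k+1}$ be any optimal solution of Problem (3). Increase $k$ by one and go to Step 2.

If the algorithm stops at $x^k$, we put $x^j=x^k$ for all $j>k$. Since $x^k$ is then optimal in (3), every run becomes an infinite sequence satisfying

$$
Z(x^{k+1})\ge Z(x^k),\qquad f_k(x^{k+1})=F_k\qquad(k\ge0). \tag{4}
$$

For an MOLFP problem, (3) is a linear program. It is a convex optimization problem when $X$ is convex, each $N_i$ is concave and nonnegative, and each $D_i$ is convex. Minimization problems are covered by replacing $N_i$ with $-N_i$.

## 4. Main results

**Theorem 4.1.** *Let $X$ be nonempty and compact, and let $N_i$ and $D_i>0$ be continuous on $X$. In every run of Algorithm 3.1, $Z(x^k)$ converges to a nondominated solution, and every accumulation point of $(x^k)$ is efficient.*

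**Proof.** Let $\bar x$ be any accumulation point; one exists by compactness. The sequence $Z(x^k)$ is nondecreasing and has a subsequence tending to $Z(\bar x)$, so it converges to $Z(\bar x)$ from below. Let $y\in X$ satisfy $Z(y)\ge Z(\bar x)$. Then $y\in X_k$ for every $k$, and hence

$$
\sum_i w_iD_i(y)\big(z_i(y)-z_i(\bar x)\big)\le f_k(y)\le f_k(x^{k+1})=\sum_i w_iD_i(x^{k+1})\big(z_i(x^{k+1})-z_i(x^k)\big). \tag{5}
$$

The right side tends to $0$ because the $D_i$ are bounded. The terms on the left are nonnegative and independent of $k$, so they all vanish. Thus $Z(y)=Z(\bar x)$. □

This completes the convergence proof, for linear and nonlinear ratios alike. In the linear case the limit is actually reached. The next proof does not use Theorem 4.1.

**Theorem 4.2.** *For an MOLFP problem with nonempty compact feasible region and positive denominators, every run of Algorithm 3.1 stops after finitely many iterations and returns an efficient solution.*

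**Proof.** The sequence $Z(x^k)$ is bounded and nondecreasing. Let $\lambda$ be its limit. All iterates lie in the bounded polyhedron

$$
Q=\{x\in X: Z(x)\le\lambda\}=\{x\in X:N_i(x)\le\lambda_iD_i(x)\ \text{ for all } i\}.
$$

A vertex $v$ of $Q$ is of one of two kinds.

1. If $Z(v)=\lambda$, then $v\in X_k$, so $f_k(v)\le F_k$ for every $k$.
2. If $Z(v)\ne\lambda$, then $f_k(v)\to\sum_i w_iD_i(v)(z_i(v)-\lambda_i)<0$, so $f_k(v)<0\le F_k$ for all large $k$.

Fix $k$ large enough for all vertices of the second kind, and write $x^{k+1}$ as a convex combination of the vertices of $Q$. Since $f_k$ is affine and $f_k(x^{k+1})=F_k$, only vertices of the first kind have positive coefficients. These satisfy the affine equations $N_i=\lambda_iD_i$, and therefore so does $x^{k+1}$. Hence $Z(x^{k+1})=\lambda$. Monotonicity gives $Z(x^{k+2})=\lambda$, so $F_{k+1}=0$ by (2) and (4), and the algorithm stops.

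If $x^j$ is the returned point, then $F_j=0$. For $y\in X_j$, the terms of $f_j(y)$ in (2) are nonnegative and their sum is at most $0$. Thus $Z(y)=Z(x^j)$, and $x^j$ is efficient. □

The same comparisons give a rate and a stopping rule with a tolerance.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, let $0<\mu\le D_i\le M$ on $X$ for all $i$. Let $\bar x$ be an accumulation point of $(x^k)$, and put $e_k=\sum_i w_i(z_i(\bar x)-z_i(x^k))$.*

*(a) For every $k$, $\ 0\le e_{k+1}\le(1-\mu/M)e_k$ and $F_k\le Me_k$.*

*(b) Let all $\epsilon_i>0$. The inequality $F_k\le\mu\sum_i w_i\epsilon_i$ holds for all large $k$. Whenever it holds, $x^j$ is $\varepsilon$-efficient for every $j\ge k$.*

**Proof.** Since $\bar x\in X_k$, we have

$$
0\le\mu e_k\le f_k(\bar x)\le F_k\le M(e_k-e_{k+1}).
$$

This proves (a), and hence $F_k\to0$. If $j\ge k$ and $x^j$ is not $\varepsilon$-efficient, then some $y\in X$ satisfies $Z(y)\ge Z(x^k)+\varepsilon$ with at least one strict inequality. Thus $y\in X_k$ and $F_k\ge f_k(y)>\mu\sum_i w_i\epsilon_i$, which proves (b). □

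**Remark 4.1.** Both theorems remain true if the weights change between iterations within a fixed interval $[\alpha,\beta]\subset(0,\infty)$. In (5), replace $w_i$ on the left by $\alpha$. For a vertex of the second kind, use

$$
\limsup_{k\to\infty} f_k(v)\le\alpha\sum_iD_i(v)\big(z_i(v)-\lambda_i\big)<0.
$$

One may also start from any parameter vector in place of $Z(x^0)$, provided the first subproblem is feasible. Its solution then serves as $x^0$.

**Remark 4.2.** For every $x^0\in X$, Theorem 4.1 yields a nondominated vector $Z(\bar x)\ge Z(x^0)$. This is the external stability of the nondominated set, which is therefore a consequence of the proof.

## 5. Examples

For a single linear ratio, finite termination can be proved by counting the vertices of $X$. The first example shows why Theorem 4.2 uses $Q$ instead.

**Example 5.1.** Let $X=\{(s,u):s,u\ge0,\ s+u\le1\}$, $z_1=s$, $z_2=2u$, with unit denominators and unit weights. From $x^0=(1/2,0)$, Problem (3) maximizes $s+2u-1/2$ over the part of $X$ where $s\ge1/2$. Its only solution is $x^1=(1/2,1/2)$, and the algorithm stops there. This point is not a vertex of $X$, but it is a vertex of $Q=[0,1/2]^2$.

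The second example shows that, for concave-over-convex ratios, convergence has to be understood as in Theorem 4.1.

**Example 5.2.** Let $X=[0,1]^2$, $p=1$, $w_1=1$ and

$$
z_1(s,u)=\frac{1+s-s^2}{1+s}=1-\frac{s^2}{1+s}.
$$

The numerator is positive and concave, and the denominator is affine. Suppose that $x^k=(s_k,u_k)$ with $s_k>0$, and put $q_k=s_k^2/(1+s_k)$. Then

$$
X_k=[0,s_k]\times[0,1],\qquad f_k(s,u)=q_k(1+s)-s^2 .
$$

The optimal solutions have $s_{k+1}=q_k/2\in(0,s_k/2)$ and arbitrary $u_{k+1}\in[0,1]$. Moreover, $F_k=q_k+q_k^2/4>0$. So the algorithm never stops when $s_0>0$. If $u_k$ alternates between $0$ and $1$, the iterates do not converge, although both accumulation points $(0,0)$ and $(0,1)$ are efficient. Repeating the objective gives the same behaviour for any $p$.

## 6. Concluding remarks

For continuous data with positive denominators on a compact set, the convergence of Algorithm 3.1 reduces to the chain (5). A point dominating the limit would keep every optimal value $F_k$ above a positive constant, whereas monotonicity forces $F_k$ to zero. For MOLFP problems on a polytope, the vertices of $Q$ show further that an efficient solution is reached exactly. The proof gives no bound on the number of iterations needed for this in terms of the size of the problem.
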